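# Invariants of Polyadic Decompositions of Matrix Multiplication Tensors: Tight Exponential Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger, Absil, De Lathauwer, Jungers and Van Barel use characteristic polynomials to tell decompositions of matrix multiplication tensors apart and to recognize those that cannot be made discrete. We determine how far polynomial invariants of higher degree can take this approach. Let $R(N)$ be the rank of $N\times N$ matrix multiplication. Let $d(N,F)$ be the least degree in which invariants of ordered decompositions with at most $F$ terms separate everything that polynomial invariants can separate. We prove that $\log d(N,F)=\Theta(F/N^2)$ for $2R(N)+N^2\log_2N\le F\le N^3$. The lower bound is explicit. By adding $k+2$ rows and columns and $O(kN^2)$ terms to an integer decomposition, we obtain one that is not discretizable but passes every integrality test by invariants of degree below $2^k-1$. It satisfies the clustering assumption of Berger et al. When that assumption is dropped, and the order of the terms is fixed, the transformations between equivalent decompositions can have condition numbers doubly exponential in $k$. We give a matching upper bound for rational inputs. The upper bounds hold for all formats and all $F$; the examples are not of minimal length.

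## 1. Introduction

Multiplying $m\times p$ by $p\times n$ matrices with $F$ active multiplications amounts to writing a tensor $\Phi_{m,p,n}$ as a sum of $F$ rank-1 terms. Such a polyadic decomposition can be applied recursively, as Strassen [18] did with seven terms for $\Phi_{2,2,2}$. The rank of $\Phi_{N,N,N}$ is $R(N)=N^{\omega+o(1)}$, and the bound $\omega\le9/4$ has recently been announced [14].

Changing bases, rescaling factors and reordering terms turn one decomposition into many equivalent ones. De Groote [9] showed that the seven-term decompositions of $\Phi_{2,2,2}$ form a single class. Larger formats can have many classes, and equivalence tests over finite fields are given in [10,11]. Over the reals, Berger et al. [2] gave an algorithm that computes the transformation between two equivalent decompositions, provided that one factor matrix has clustering number one. They also gave a necessary criterion for a decomposition to be equivalent to a discrete one.

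Both the pruning step of this algorithm and the criterion use characteristic polynomials of linear combinations of the products $M_r=W_rV_rU_r$ of the factors. These are invariants of degree at most $m$. Moran, Schwartz and Yuan [13] test traces of products of the $M_r$, and one of their examples requires products of length three. It is natural to hope that a moderate increase of the degree would exhaust what such tests can detect. General invariant theory does not settle this. Derksen's upper bounds [5] are exponential in the dimension of the group, here at least of order $N^2$. The exponential lower bounds of Derksen and Makam [6] concern arbitrary tuples of tensors, with no equation imposed on their sum.

The aim of this paper is to find the degree that is needed. It is governed by $F/N^2$, the number of multiplications per matrix entry. Degree $F^{O(1)}2^{O(F/N^2)}$ always suffices, and degree $2^{\Omega((F-R(N))/N^2)}$ is necessary for $R(N)+15N^2\le F\le N^3$. Thus, for each fixed $\tau$ with $\omega<\tau\le3$, decompositions with at most $N^\tau$ terms require degree $2^{\Theta(N^{\tau-2})}$. Faster algorithms can be told apart in lower degree, but polynomial degree is insufficient at every exponent above $\omega$.

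The same quantity governs the size of the transformations. Under the assumption of [2], they solve linear systems and have polynomial bit size for rational inputs. We show that, without it, every rational transformation between two equivalent decompositions may need exponentially many digits.

Several ingredients come from earlier work. Our examples combine the smallest case of Pan's trilinear aggregation [15] with a chain of doubling torus weights, as in [6]. Doubly exponential condition numbers occur in tensor scaling [7]. The upper bounds use non-archimedean norms [8], a variant of the twisted loop algebra construction, and lattices of monomial relations as in [3,4]. The main new step is Lemma 4.2, which bounds the number of different scales that a decomposition can carry by $O(F/N^2)$.

Section 2 fixes the notation. Section 3 introduces the invariants and states the results. The upper bounds are proved in Section 4, and the examples are constructed in Section 5.

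## 2. Preliminaries

### 2.1. Matrix multiplication tensors and polyadic decompositions

An *$F$-term polyadic decomposition* ($F$-PD) of $\Phi_{m,p,n}$ over a field $\mathbb K$ is an ordered family $D=(U_r,V_r,W_r)_{1\le r\le F}$, with $U_r\in\mathbb K^{p\times m}$, $V_r\in\mathbb K^{n\times p}$ and $W_r\in\mathbb K^{m\times n}$, such that

$$\operatorname{tr}(ABC)=\sum_r\operatorname{tr}(U_rA)\operatorname{tr}(V_rB)\operatorname{tr}(W_rC)\tag{1}$$

for all $A,B,C$ of the appropriate sizes. In coordinates,

$$\sum_rU_r^{(j,i)}V_r^{(l,j')}W_r^{(i',l')}=\delta_{ii'}\delta_{jj'}\delta_{ll'}.\tag{2}$$

Zero factors are allowed. By (1), the $U_r$ span $\mathbb K^{p\times m}$, and likewise for the $V_r$ and the $W_r$. In particular, $F\ge\max(mp,pn,nm)$.

### 2.2. Invariance transformations and discrete decompositions

We use the terminology of [2]. A *scaling transformation* multiplies $U_r,V_r,W_r$ by scalars $\lambda_r,\mu_r,\nu_r$ with $\lambda_r\mu_r\nu_r=1$. A *trace transformation* $(P,Q,R)$ replaces them by

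$$Q^{-1}U_rP,\qquad R^{-1}V_rQ,\qquad P^{-1}W_rR.$$

Decompositions related by these are *(scaling+trace)-equivalent*. They are *equivalent* if a permutation of the terms is also allowed.

A real decomposition is *discrete with parameter $q$* if its entries lie in $q\mathbb Z$. It is *discretizable* if it is equivalent to a discrete one. The *clustering number* of the $U_r$ is the largest number of nonzero, linearly independent subspaces whose union contains every $U_r$. Assumption 4.1 of [2] asks that this number be one for the $U_r$, the $V_r$ or the $W_r$.

A rational number *has $b$ bits* if its numerator and denominator have at most $b$ binary digits. Condition numbers are spectral, and implied constants are absolute.

## 3. Invariants of decompositions

### 3.1. Criteria of higher degree

**Definition 3.1.** An *invariant of degree $e$* is a homogeneous polynomial of total degree $3e$ in the entries of the factors that is unchanged by all scaling and trace transformations.

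As in [2], invariants need not be symmetric under permutations of the terms. By Zariski density, they are also unchanged by complex transformations. Each of their monomials has the same degree in $U_r$, in $V_r$ and in $W_r$.

**Definition 3.2.** A real decomposition satisfies the *criterion $\mathcal C(d,q)$* if every invariant with integer coefficients and degree $e\le d$ takes on it a value in $q^{3e}\mathbb Z$.

This criterion is necessary for equivalence to a discrete decomposition with parameter $q$. The criterion of [2] is part of $\mathcal C(m,q)$, and the test of [13] with products of length $d$ is part of $\mathcal C(d,1)$. Since $\sum_r\operatorname{tr}M_r=mpn$, the number $q^3$ must be rational. Hence, for $d\ge1$, a decomposition satisfies $\mathcal C(d,q)$ for some $q$ if and only if all rational invariants of degree at most $d$ take rational values on it.

We address two questions.

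*From which degree on do invariants give no new information about equivalence and discretizability?*

*How large can the transformations between two equivalent decompositions be forced to be?*

### 3.2. Upper and lower bounds

Put

$$\kappa=\frac F{mp}+\frac F{pn}+\frac F{nm},\qquad K=200(m+p+n)^2\,2^{9\kappa},\qquad d_0=10F^6K^2.$$

**Theorem 3.1.** *Let $D,D'$ be real $F$-PDs of $\Phi_{m,p,n}$.*

1. *If all invariants of degree at most $d_0$ agree on $D$ and $D'$, then all invariants do.*
2. *If $D$ satisfies $\mathcal C(d_0,q)$ for some $q$, then for each $d$ it satisfies $\mathcal C(d,q')$ for some $q'$.*
3. *There is a bound $d_1=bF^{O(1)}K^3$ such that, if $D$ has rational entries with $b$ bits and satisfies $\mathcal C(d_1,1)$, then it satisfies $\mathcal C(d,1)$ for all $d$.*
4. *If $D,D'$ have rational entries with $b$ bits and are (scaling+trace)-equivalent, then $P,Q,R$ can be chosen with condition numbers at most $2^{bF^{O(1)}K}$.*

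**Theorem 3.2.** *Let $k\ge3$, $N\ge k+3$ and $N_0=N-k-2$. Let $D^\circ$ be a real $F_0$-PD of $\Phi_{N_0,N_0,N_0}$ with linearly independent terms. There are decompositions $D_\lambda$ and $D'_\lambda$ of $\Phi_{N,N,N}$, for real $\lambda\ne0$, with the following properties. They have at most $F_0+3(k+2)N^2$ terms, which are linearly independent. Their entries are those of $D^\circ$ or lie in $\{0,\pm1,\pm\lambda,\pm\lambda^{-1}\}$. Moreover:*

1. *Every invariant of degree less than $2^k-1$ is constant on the family $D_\lambda$, whereas some invariant with integer coefficients takes the value $\lambda^{2^k-1}$. The $U$-factors of $D_\lambda$ have clustering number one.*
2. *$D'_1$ and $D'_4$ are (scaling+trace)-equivalent, and every such equivalence satisfies $\operatorname{cond}(P)\operatorname{cond}(Q)\ge2^{2^k}$.*
3. *If $D^\circ$ has integer entries, then in every equivalence from $D'_1$ to $D'_4$ with rational $P,Q,R$, whatever the permutation, some entry of $P$ or $Q$ needs more than $2^{k-2}$ bits.*

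If $D^\circ$ has integer entries, then so has $D_1$, and every $D_\lambda$ satisfies $\mathcal C(2^k-2,1)$. Yet $D_{\sqrt2}$ is not discretizable with any parameter, and the rational decomposition $D_{1/2}$ fails $\mathcal C(d,1)$ for some larger $d$. Thus items 2 and 3 of Theorem 3.1 also need an exponential degree.

Let $d(N,F)$ be the least $d$ with the following property. Any two real decompositions of $\Phi_{N,N,N}$ with the same number $F'\le F$ of terms that agree on all invariants of degree at most $d$ agree on all invariants.

**Corollary 3.3.** *For $R(N)+15N^2\le F\le N^3$,*

$$\frac{F-R(N)}{3N^2}-4\;\le\;\log_2d(N,F)\;\le\;\frac{54F}{N^2}+O(\log N).$$

*In particular, $\log d(N,F)=\Theta(F/N^2)$ for large $N$ and $2R(N)+N^2\log_2N\le F\le N^3$.*

*Proof.* The upper bound is Theorem 3.1 with $\kappa=3F/N^2$. For the lower bound, apply Theorem 3.2 with $k=\lfloor(F-R(N))/(3N^2)\rfloor-2$ and with $D^\circ$ of minimal length. Its terms are independent, and $F_0\le R(N)$. ∎

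**Example 3.1.** Let $D^\circ$ be a tensor power of Strassen's decomposition, and let $k=\lfloor N_0^{0.8}\rfloor$. Then $D_1$ has $(1+o(1))N^{\log_27}$ terms, with entries in $\{0,\pm1\}$. No invariant of degree below $2^k-1$ distinguishes it from the non-discretizable decomposition $D_{\sqrt2}$. ◁

### 3.3. Triple traces

For $\sigma=(r,s,t)$, the *triple trace* is $\tau_\sigma=\operatorname{tr}(W_tV_sU_r)$. The *support* of $D$ is $\Sigma=\{\sigma:\tau_\sigma\ne0\}$.

We view the factors as endomorphisms of $\mathcal E=\mathbb K^m\oplus\mathbb K^p\oplus\mathbb K^n$. A *word* is a formal product of factors that follows the pattern $\cdots WVUWVU\cdots$. The three projections of $\mathcal E$ count as words of length zero. A word is *closed* if its length is a multiple of three; other words have trace zero. The words of lengths $1$, $2$ and $3$ span $\operatorname{End}(\mathcal E)$.

A *weighting* $\theta$ assigns real numbers $\alpha_r,\beta_r,\gamma_r$ to $U_r,V_r,W_r$, with $\alpha_r+\beta_r+\gamma_r=0$. The weight $\theta(w)$ of a word is the sum of the weights of its letters, and we write $\theta(r,s,t)=\alpha_r+\beta_s+\gamma_t$. A vector $(a_\sigma)$ is *balanced* if $\sum_\sigma a_\sigma\theta(\sigma)=0$ for every weighting. If it has nonnegative integer entries, then the *balanced monomial* $\tau^a=\prod_\sigma\tau_\sigma^{a_\sigma}$ is an invariant of degree $\sum_\sigma a_\sigma$ with integer coefficients.

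Apply (1) with $A=W_tV_s$ and $B=U_rW_{t'}$. This gives

$$W_tV_sU_rW_{t'}=\sum_u\tau_{ust}\,\tau_{rut'}\,W_u.\tag{3}$$

The identity preserves weights, since

$$\theta(u,s,t)+\theta(r,u,t')+\gamma_u=\theta(r,s,t)+\gamma_{t'}.\tag{4}$$

**Lemma 3.4.** *The following statements hold on the set of $F$-PDs.*

1. *The trace of a closed word $w$ of length $3\ell>0$ is a sum of products of $2\ell-1$ triple traces, each product having the same weight as $w$.*
2. *Every invariant is a linear combination of balanced monomials, with rational coefficients if the invariant is rational.*
3. *Two real $F$-PDs with the same triple traces differ by a trace transformation.*

*Proof.* Item 1 follows from (3) and (4) by induction.

In characteristic zero, the polynomial invariants of quiver representations under changes of bases are generated by traces along oriented cycles [12]. Here these are the traces of closed words. Scaling invariance selects the products of traces that have weight zero, so item 2 follows from item 1.

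In item 3, all words have the same trace in both decompositions. The trace form on $\operatorname{End}(\mathcal E)$ is nondegenerate, so the words satisfy the same linear relations in both. We obtain an automorphism of $\operatorname{End}(\mathcal E)$ that fixes the three projections and maps factors to factors. By the Skolem–Noether theorem, it is conjugation by a matrix, which must be block diagonal. ∎

## 4. Upper bounds on degrees and transformations

We show that a weighting that nearly satisfies the constraints imposed by the triple traces is close to one that satisfies them exactly. By duality, this produces short balanced monomials.

In Sections 4.1 and 4.2, $\mathbb K$ carries a valuation $v:\mathbb K^*\to\mathbb Z$, possibly trivial, and $|a|=e^{-v(a)}$.

### 4.1. The number of scales of a decomposition

Vectors $x\in\mathbb R^m$, $y\in\mathbb R^p$, $z\in\mathbb R^n$ define three norms, the first being $\|\xi\|=\max_i|\xi_i|e^{x_i}$. The logarithms of the operator norms of the factors are

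$$\begin{aligned}\bar\alpha_r&=\max_{i,j}\big(\log|U_r^{(j,i)}|+y_j-x_i\big),\\ \bar\beta_r&=\max_{j,l}\big(\log|V_r^{(l,j)}|+z_l-y_j\big),\\ \bar\gamma_r&=\max_{l,i}\big(\log|W_r^{(i,l)}|+x_i-z_l\big),\end{aligned}\tag{5}$$

with the value $-\infty$ for a zero factor. The ultrametric inequality gives

$$\bar\alpha_r+\bar\beta_s+\bar\gamma_t+v(\tau_{rst})\ge0\qquad\text{on }\Sigma.\tag{6}$$

**Lemma 4.1.** *Let $\varepsilon\ge0$, and let $\theta$ be a weighting with $\theta(\sigma)+v(\tau_\sigma)\ge-\varepsilon$ on $\Sigma$. After a trace transformation, there are $x,y,z$ such that*

$$\bar\alpha_r\le\alpha_r,\qquad\bar\beta_r\le\beta_r,\qquad\bar\gamma_r\le\gamma_r+2\varepsilon\qquad\text{for all }r.$$

*If $\theta=0$, then $x,y,z$ can be taken to be zero.*

*Proof.* Fix a nonzero linear form $\varphi$ on $\mathbb K^m$. On $\mathbb K^n$, $\mathbb K^p$ and $\mathbb K^m$, define successively

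$$\|\zeta\|=\max_te^{-\gamma_t}|\varphi W_t\zeta|,\qquad\|\upsilon\|=\max_se^{-\beta_s}\|V_s\upsilon\|,\qquad\|\xi\|=\max_re^{-\alpha_r}\|U_r\xi\|.$$

These are norms, because the factors span their matrix spaces. The bounds for $U_r$ and $V_r$ hold by definition. By (3) and (4),

$$\|W_{t'}\zeta\|\le\max_{r,s,t,u}e^{-\theta(r,s,t)}\,|\tau_{ust}|\,|\tau_{rut'}|\,e^{\gamma_u}\|\zeta\|\le e^{\gamma_{t'}+2\varepsilon}\|\zeta\|.$$

Each norm has the form $\max_ac_a|\varphi_a(\cdot)|$ for finitely many linear forms $\varphi_a$. Among these forms, choose a basis that maximizes $|\det|\prod c_a$. By Cramer's rule, the other forms can be omitted from the maximum. Taking the chosen forms as coordinates gives the result. If $\theta=0$, all $c_a$ equal one. ∎

The next lemma is a relative of [2, Theorem 4.4], which says that every nonzero matrix $A$ is seen by at least $n$ terms. It shows that each new scale costs of the order of $pn$ terms.

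**Lemma 4.2.** *Let $0<\eta\le1/4$, and suppose that $\bar\alpha_r+\bar\beta_r+\bar\gamma_r\le\eta$ for all $r$. If the numbers $x_i$, $i\in I$, are pairwise at distance more than $2\eta$ in $\mathbb R/\mathbb Z$, then $|I|\le2F/(pn)$.*

*Proof.* For $\rho\in\mathbb R/\mathbb Z$, put

$$\begin{aligned}J_\rho&=\{(i,j):i\in I,\ \operatorname{dist}(y_j-x_i,\rho)\le\eta\},\\ S_\rho&=\{r:U_r\ne0,\ \operatorname{dist}(\bar\alpha_r,\rho)\le2\eta\}.\end{aligned}$$

Each $j$ occurs at most once in $J_\rho$. We claim that $n|J_\rho|\le|S_\rho|$.

Let $T_r$ be the matrix with rows $(i,j,l)$ and columns $(i',j',l')$ in $J_\rho\times\{1,\dots,n\}$, and with entries

$$U_r^{(j,i)}\,W_r^{(i,l)}\,V_r^{(l',j')}.$$

It has rank at most one. By (2), $\sum_rT_r$ is the identity matrix.

Let $r\notin S_\rho$, $(i,j)\in J_\rho$ and $U_r^{(j,i)}\ne0$. The number $\bar\alpha_r-\log|U_r^{(j,i)}|-(y_j-x_i)$ is nonnegative. It is also at distance more than $\eta$ from $\mathbb Z$, because $\log|U_r^{(j,i)}|$ is an integer. Hence it exceeds $\eta$. Together with (5) and the hypothesis, this gives

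$$\log\big|U_r^{(j,i)}W_r^{(i,l)}V_r^{(l',j')}\big|<(z_l-y_j)-(z_{l'}-y_{j'}).$$

The entries of $T=\sum_{r\notin S_\rho}T_r$ obey the same strict bound. In each term of a principal minor, the right-hand sides add up to zero. So every principal minor of $T$ has absolute value less than one. Therefore $\mathrm{Id}-T=\sum_{r\in S_\rho}T_r$ is nonsingular, which proves the claim.

Integrating the claim over $\rho$ gives $n\cdot|I|\,p\cdot2\eta\le F\cdot4\eta$. ∎

By cyclic symmetry, the corresponding bounds for $y$ and $z$ are $2F/(nm)$ and $2F/(mp)$.

### 4.2. Rounding of approximate weightings

We use the following proximity theorem [16, Theorem 10.5]. Suppose that $G$ has $k$ columns, and that the inverses of its nonsingular square submatrices have entries at most $\beta$ in absolute value. If $G\xi\le h'$ and $G\xi\le h''$ are both feasible, then every solution of the first system is within $k\beta\|h'-h''\|_\infty$ of a solution of the second, in the maximum norm.

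**Proposition 4.3.** *Let $0<\varepsilon\le1/K$, and let $\theta$ be a weighting with $\theta(\sigma)+v(\tau_\sigma)\ge-\varepsilon$ on $\Sigma$. There is a weighting $\theta^*$ with $\|\theta^*-\theta\|_\infty\le K\varepsilon$ such that*

$$\theta^*(\sigma)+v(\tau_\sigma)\ge0\qquad\text{on }\Sigma,$$

*with equality whenever $\theta(\sigma)+v(\tau_\sigma)\le\varepsilon$.*

*Proof.* Take $x,y,z$ from Lemma 4.1. Consider all linear forms

$$\phi=(x_i-x_{i'})+(y_j-y_{j'})+(z_l-z_{l'}).$$

We first construct $x^*,y^*,z^*$ such that, writing $\phi^*$ for the value of $\phi$ at this point,

$$\phi\le h+9\varepsilon\ \Longrightarrow\ \phi^*\le h\qquad\text{for all }\phi\text{ and all }h\in\mathbb Z.\tag{7}$$

The set of forms is closed under negation, so $\phi\ge h-9\varepsilon$ will also imply $\phi^*\ge h$.

Apply Lemma 4.2 with $\eta=2\varepsilon$ to maximal separated sets of coordinates of $x$, $y$ and $z$. We obtain $k\le2\kappa$ numbers $\xi_1,\dots,\xi_k$ such that every coordinate is within $4\varepsilon$ of some $\xi_a$ plus an integer. Replace each coordinate by this expression, and regard the $\xi_a$ as variables.

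The requirements $\phi^*\le\lceil\phi-9\varepsilon\rceil$ become an integer system $G\xi\le h$ whose rows have $\ell_1$-norm at most $6$. The current point violates each inequality by at most $24\varepsilon+9\varepsilon=33\varepsilon$. Consider the least $s\ge0$ for which $G\xi\le h+s\mathbf1$ is feasible. By Cramer's rule, it is rational with denominator at most $7^{k+1}$. Since $33\varepsilon<7^{-k-1}$, it is zero. The proximity theorem, with $\beta=6^k$, now gives (7), and each coordinate of $x,y,z$ moves by at most $(33k6^k+4)\varepsilon$.

For each nonzero factor, fix an entry that attains the maximum in (5). Define $\bar\alpha_r^*,\bar\beta_r^*,\bar\gamma_r^*$ by evaluating the same expressions at $x^*,y^*,z^*$, and keep $-\infty$ for zero factors. Call $U_r$ *tight* if $\bar\alpha_r\ge\alpha_r-3\varepsilon$, and likewise for $V_r$ and $W_r$. With $\delta=(66k6^k+11)\varepsilon$, we have $\bar\alpha_r^*\le\alpha_r+\delta$ always, and $\bar\alpha_r^*\ge\alpha_r-\delta$ if $U_r$ is tight. The same holds for the other factors.

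Every finite sum $\bar\alpha_r+\bar\beta_s+\bar\gamma_t$ is a form $\phi$ plus an integer. Hence (6), (7) and Lemma 4.1 give the following facts.

- On $\Sigma$, we have $\bar\alpha_r^*+\bar\beta_s^*+\bar\gamma_t^*+v(\tau_{rst})\ge0$.
- If $\theta(\sigma)+v(\tau_\sigma)\le\varepsilon$, then the left-hand side of (6) lies in $[0,3\varepsilon]$ and the three factors of $\sigma$ are tight. So the preceding inequality is an equality.
- For each $r$, we have $\bar\alpha_r^*+\bar\beta_r^*+\bar\gamma_r^*\le0$, with equality if the three factors are tight.

Let $\theta^*$ assign to each tight factor its starred value. To a factor $U_r$ that is not tight, assign a real number between $\bar\alpha_r^*$ and $\alpha_r+2\delta$, and treat $V_r,W_r$ in the same way. In a term with such a factor, the lower endpoints give a sum at most zero, and the upper endpoints give a sum at least zero. So the choices can be made with sum zero in every term.

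The required inequalities and equalities follow from the first two facts. Each coordinate of $\theta^*-\theta$ is at most $2\delta$, and the three coordinates of a term add up to zero. Hence $\|\theta^*-\theta\|_\infty\le4\delta\le K\varepsilon$. ∎

### 4.3. Twisting a decomposition

We also need to treat weightings that are nearly integral on the support. The next lemma turns the nearest integers into valuations.

**Lemma 4.4.** *Let $D$ be a complex $F$-PD, and let $\theta$ be a weighting. Suppose that, for each $\sigma\in\Sigma$, the number $\theta(\sigma)$ is within $1/K$ of an integer $n_\sigma$. Then there is an $F$-PD over $\mathbb C((\pi))$ with support $\Sigma$ and triple traces $\tau_\sigma\pi^{-n_\sigma}$.*

*Proof.* Put $\varepsilon=1/K$ and $L=(m+p+n)^2$, and write $[\,\cdot\,]$ for the nearest integer. By Lemma 3.4, a word of length $\ell$ with nonzero trace has weight within $\ell\varepsilon$ of an integer.

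Choose a basis $u_1,\dots,u_L$ of $\operatorname{End}(\mathcal E)$ among the words of lengths $1,2,3$. Expand each word $w$ of length at most $9$ as $w=\sum_ac_a(w)u_a$. We claim that

$$c_a(w)\ne0\ \Longrightarrow\ \operatorname{dist}\big(\theta(w)-\theta(u_a),\mathbb Z\big)<1/10.\tag{8}$$

Indeed, the matrix $(\operatorname{tr}(u_bu_c))_{b,c}$ is nonsingular. A nonzero term of its determinant shows that $2\sum_b\theta(u_b)$ is within $6L\varepsilon$ of an integer. If $c_a(w)\ne0$, then by Cramer's rule the matrix stays nonsingular when column $a$ is replaced by $(\operatorname{tr}(u_bw))_b$. So $2\sum_b\theta(u_b)-\theta(u_a)+\theta(w)$ is within $(6L+6)\varepsilon$ of an integer. Since $(12L+6)\varepsilon<1/10$, the claim follows.

On the $\mathbb C((\pi))$-vector space $\mathcal A$ with basis $u_1,\dots,u_L$, define

$$\widehat w=\sum_ac_a(w)\,\pi^{-[\theta(w)-\theta(u_a)]}u_a,\qquad u_a*u_b=\widehat{u_au_b},$$

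where products of words that cannot be composed are zero. Rounding is additive on three numbers that are each within $1/10$ of an integer. So (8) gives

$$\widehat w*\widehat{w'}=\widehat{ww'}$$

whenever the total length is at most $9$. In particular, $*$ is associative, and the three projections give orthogonal idempotents whose sum is the unit.

The structure constants of $\mathcal A$ are Laurent polynomials, and at $\pi=1$ they are those of $\operatorname{End}(\mathcal E)$. Thus the natural map $\mathcal A\otimes\mathcal A^{\rm op}\to\operatorname{End}(\mathcal A)$ has nonzero determinant, and $\mathcal A$ is central simple. The Brauer group of $\mathbb C((\pi))$ is trivial [17, Chapter X, §7], so $\mathcal A$ is a matrix algebra of size $m+p+n$. The corners of the three idempotents have dimensions $m^2,p^2,n^2$, so their ranks are $m,p,n$. Hence $\widehat U_r,\widehat V_r,\widehat W_r$ are matrices of the required sizes.

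In a matrix algebra of size $m+p+n$, left multiplication by an element has $m+p+n$ times its trace. Computing in the basis $u_a$, we obtain for closed words of length at most $6$

$$\operatorname{tr}\widehat w=\pi^{-[\theta(w)]}\operatorname{tr}w.$$

This gives the stated triple traces. It remains to check (1), and by linearity we may take for $A,B,C$ basis words, which have length two. Since $\alpha_r+\beta_r+\gamma_r=0$, every nonzero term on either side of (1) is multiplied by the same power $\pi^{-[\theta(ABC)]}$. So (1) holds for the new factors. ∎

### 4.4. The lattice of balanced vectors

Let $D$ be a real $F$-PD. Let $\Sigma^0\subseteq\Sigma$ be the set of triples that occur in a balanced monomial not vanishing at $D$. It is nonempty, because $\sum_r\tau_{rrr}=mpn$. Let $H$ be the space of real balanced vectors supported on $\Sigma^0$, and put

$$\mathcal L=H\cap\mathbb Z^{\Sigma^0},\qquad h=|\Sigma^0|\le F^3,\qquad\mu=hK/2.$$

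**Proposition 4.5.** *Every point of $H$ is within Euclidean distance $\mu$ of $\mathcal L$. Moreover, there is $a\in\mathcal L$ with positive entries such that $a+c\ge0$ and $\|a+c\|_1\le d_0$ for all $c\in H$ with $\|c\|_2\le3\mu$.*

*Proof.* We first reduce to the case $\Sigma=\Sigma^0$. By Farkas' lemma, there is an integer weighting $\theta_0$ that vanishes on $\Sigma^0$ and is positive on $\Sigma\setminus\Sigma^0$. Over $\mathbb C((\pi))$, multiply each factor by $\pi$ raised to its weight. All triple traces then lie in $\mathbb C[[\pi]]$. By Lemma 4.1 with $\theta=0$ and $\varepsilon=0$, a trace transformation puts all entries in $\mathbb C[[\pi]]$. Setting $\pi=0$ gives a complex $F$-PD with support $\Sigma^0$. We work with this decomposition.

The dual lattice of $\mathcal L$ is the orthogonal projection of $\mathbb Z^{\Sigma^0}$ onto $H$. Its vectors therefore have the form $(n_\sigma-\theta(\sigma))_\sigma$, with integers $n_\sigma$ and a weighting $\theta$. Suppose that such a vector has length at most $1/K$. Apply Lemma 4.4, and then Proposition 4.3 to the twisted decomposition. This gives $\theta^*$ with $\theta^*(\sigma)=n_\sigma$ on $\Sigma^0$. Thus $(n_\sigma)$ is orthogonal to $H$, and the vector is zero.

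By Banaszczyk's transference theorem [1], the covering radius of a lattice of rank at most $h$, multiplied by the length of a shortest nonzero dual vector, is at most $h/2$. This proves the first assertion.

Next, let $\theta(\sigma)\ge-1$ on $\Sigma^0$. Apply Proposition 4.3 to $\theta/K$, with the trivial valuation and $\varepsilon=1/K$. The resulting $\theta^*$ is nonnegative on $\Sigma^0$. It vanishes there, since some balanced vector is positive on all of $\Sigma^0$. Hence $\theta(\sigma)\le3K$, and

$$\max\Big\{\sum_{\sigma\in\Sigma^0}\theta(\sigma):\ \theta(\sigma)\ge-1\text{ on }\Sigma^0\Big\}\le3Kh.$$

Linear programming duality gives $g\in H$ with $g\ge\mathbf1$ and $\|g\|_1\le(3K+1)h$. Choose $a\in\mathcal L$ within $\mu$ of $4\mu g$. Its entries are at least $3\mu$. For $\|c\|_2\le3\mu$, we therefore have $a+c\ge0$ and

$$\|a+c\|_1\le4\mu(3K+1)h+4\mu\sqrt h\le10h^2K^2\le d_0.\qquad∎$$

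### 4.5. Proof of Theorem 3.1

*Items 1 and 2.* The lattice $\mathcal L$ is generated by its vectors of length at most $3\mu$. To see this, cut the segment from $0$ to a lattice vector into steps of length at most $\mu$, and move each intermediate point to a nearest lattice point. For such a generator $c$, we have $\tau^c=\tau^{a+c}/\tau^a$. So every balanced monomial supported on $\Sigma^0$ is a Laurent monomial in balanced monomials of degree at most $d_0$ that do not vanish at $D$. All other balanced monomials vanish at $D$. With Lemma 3.4, this proves item 2.

In item 1, $\tau^a$ does not vanish at $D'$, so $\Sigma^0(D)\subseteq\Sigma^0(D')$. By symmetry, the two sets are equal. Hence all balanced monomials agree on $D$ and $D'$, and so do all invariants.

*Item 3.* Suppose that an integer invariant $f$ has $v(f(D))<0$, where $v$ is the valuation at some prime. Put $B=\max(1,\max_{\sigma\in\Sigma}|v(\tau_\sigma)|)$, so that $B\le bF^{O(1)}$.

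No weighting satisfies $\theta(\sigma)+v(\tau_\sigma)\ge-1/K$ on $\Sigma$. Otherwise, Proposition 4.3 followed by Lemma 4.1 with $\varepsilon=0$ would give bases in which

$$\log|U_r^{(j,i)}|\le\alpha_r^*+x_i-y_j,$$

and similarly for the other factors. Each monomial of $f$ is invariant under scalings and diagonal trace transformations. These bounds therefore add up to zero on it, which would give $v(f(D))\ge0$.

By Farkas' lemma, there is a balanced vector $g\ge0$ supported on $\Sigma$ with $\|g\|_1=1$ and $\sum_\sigma g_\sigma v(\tau_\sigma)\le-1/K$. It is supported on $\Sigma^0$, since the cone of such nonnegative balanced vectors is rational. Put $T=KBd_0+1$, and choose $c\in H$ with $\|c\|_2\le\mu$ and $Tg+c\in\mathcal L$. The balanced monomial with exponent $Tg+(a+c)$ has degree at most $T+d_0=bF^{O(1)}K^3$. Its valuation at $D$ is at most $-T/K+Bd_0<0$. So the criterion already fails in this degree.

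*Item 4.* We have $\tau'_{rst}=\lambda_r\mu_s\nu_t\tau_{rst}$ for some scaling coefficients. The logarithms of their ordinary absolute values form a weighting $\theta$. The triple traces have $bF^{O(1)}$ bits, so $|\theta(\sigma)|\le B$ on $\Sigma$ for some $1\le B\le bF^{O(1)}$.

Apply Proposition 4.3 to $\theta/(KB)$ with the trivial valuation, and rescale. This gives a weighting $\theta^*$ that vanishes on $\Sigma$ and satisfies $\|\theta-\theta^*\|_\infty\le KB$. Divide the scaling coefficients by the corresponding entries of $e^{\theta^*}$. We obtain a scaling of $D$ that has the triple traces of $D'$, with coefficients of modulus between $e^{-KB}$ and $e^{KB}$. By Lemma 3.4, some trace transformation $(P,Q,R)$ takes it to $D'$.

The map $X\mapsto Q^{-1}XP$ sends a basis of scaled factors $U_r$ to the corresponding $U'_r$. By Cramer's rule, this map and its inverse have norm at most $2^{bF^{O(1)}K}$. The product of the two norms is $\operatorname{cond}(P)\operatorname{cond}(Q)$. The factors $V_r$ bound $\operatorname{cond}(R)$ in the same way. ∎

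## 5. Decompositions that attain the bounds

We now prove Theorem 3.2. Index the coordinates of each of the three spaces by $\{0,1,\dots,k\}\cup\{*\}\cup\Omega$, where $|\Omega|=N_0$. The *standard term* of a triple $(i,j,l)$ is $E_{ji}\otimes E_{lj}\otimes E_{il}$, where the $E$'s are matrix units. We start from $D^\circ$, placed on $\Omega$, together with the standard terms of all triples outside $\Omega^3$.

### 5.1. Linking two standard terms

Let $(i,j,l)$ and $(i',j',l')$ differ in every coordinate, and let $\lambda\ne0$. Put

$$a=E_{ji},\quad b=E_{lj},\quad c=E_{il},\qquad a'=\lambda E_{j'i'},\quad b'=\lambda^{-1}E_{l'j'},\quad c'=E_{i'l'}.$$

A *link with parameter $\lambda$* replaces the two standard terms by the four terms on the right of Pan's identity

$$\begin{aligned}a\otimes b\otimes c+a'\otimes b'\otimes c'={}&(a+a')\otimes(b+b')\otimes(c+c')-a\otimes(b+b')\otimes c'\\&-a'\otimes b\otimes(c+c')-(a+a')\otimes b'\otimes c.\end{aligned}$$

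For the first term $(U,V,W)$ of a link $g$, define the monomials

$$\Lambda_g=U^{(j',i')}V^{(l,j)}W^{(i,l)},\qquad\bar\Lambda_g=U^{(j,i)}V^{(l',j')}W^{(i',l')}.$$

Their values are $\lambda$ and $\lambda^{-1}$, and scaling transformations do not change them.

Consider the diagonal trace transformation with entries $e^{x_i}$, $e^{y_j}$, $e^{z_l}$, where complex exponents are allowed. Up to scaling, it fixes every standard term. In a link, again up to scaling, it multiplies $a',b',c'$ by

$$e^{X-Y},\quad e^{Y-Z},\quad e^{Z-X},\qquad\text{where }X=x_{i'}-x_i,\ Y=y_{j'}-y_j,\ Z=z_{l'}-z_l.\tag{9}$$

It multiplies $\Lambda_g$ by $e^{\chi_g}$ and $\bar\Lambda_g$ by $e^{-\chi_g}$, where $\chi_g=X-Y$.

Write $i^+=i+1$ for $1\le i<k$, and $k^+=1$. We install the following links, whose $4k+2$ triples are distinct.

| Link | First triple | Second triple | Parameter |
|---|---|---|---|
| $\mathsf A_i$, $1\le i\le k$ | $(i,0,0)$ | $(i^+,i,i)$ | $1$ |
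| $\mathsf B_i$, $1\le i\le k$ | $(0,i,0)$ | $(i,i^+,i)$ | $1$ |
| $\mathsf C$ | $(0,1,1)$ | $(1,0,2)$ | $\lambda$ |

Call the result $D_{\lambda,0}$. Let $D'_\lambda$ be the decomposition obtained without installing $\mathsf A_k$ and $\mathsf B_k$. Both have at most

$$F_0+N^3-N_0^3+4k+2\le F_0+3(k+2)N^2$$

terms.

These terms are linearly independent. Indeed, a link involves eight products of matrix units. In each of them, two factors come from the same triple and determine it. In a mixed product, these are the only two factors whose shared index matches. So the links, the remaining standard terms and $D^\circ$ have disjoint supports. Within a link, only the first term contains $a\otimes b\otimes c$, and the other three have disjoint supports.

With $s_i=(x_i-x_0)+(y_i-y_0)$, the table gives

$$\chi_{\mathsf A_i}-\chi_{\mathsf B_i}=s_{i^+}-2s_i,\qquad\chi_{\mathsf C}=s_1.\tag{10}$$

Finally, fix $o\in\Omega$. For $0\le i\le k$, the standard terms of $(i,o,o)$, $(o,i,o)$ and $(o,o,i)$ satisfy, respectively,

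$$WVU=E_{ii},\qquad UWV=E_{ii},\qquad VUW=E_{ii}.\tag{11}$$

### 5.2. A family with constant invariants of low degree

Put $\Delta=2^k-1$. Let $w_i=2^{i-1}$ for $1\le i\le k$, and let $w_i=0$ for all other indices. Consider the trace transformation

$$P=Q=R=\operatorname{diag}(\zeta^{w_i}).\tag{12}$$

By (9), it preserves $\mathsf A_i$ and $\mathsf B_i$ for $i<k$, and it multiplies the parameter of $\mathsf C$ by $\zeta^2$. If $\zeta^\Delta=1$, it also preserves $\mathsf A_k$ and $\mathsf B_k$.

Let $f$ be an invariant of degree $e<\Delta$. Then $f(D_{\lambda,0})$ is a Laurent polynomial in $\lambda$ with exponents between $-e$ and $e$. Take for $\zeta$ a primitive $\Delta$-th root of unity. The Laurent polynomial is unchanged by $\lambda\mapsto\zeta^2\lambda$. Since $\Delta$ is odd, all its exponents are multiples of $\Delta$. Hence it is constant.

To construct a nonconstant invariant, consider the monomial

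$$\Pi=\Lambda_{\mathsf C}^{\Delta}\prod_{i=1}^k\big(\Lambda_{\mathsf A_i}\bar\Lambda_{\mathsf B_i}\big)^{2^{k-i}}.$$

Its value is $\lambda^\Delta$. It is fixed by all diagonal trace transformations, by (10) and the identity

$$\Delta s_1+\sum_{i=1}^k2^{k-i}(s_{i^+}-2s_i)=0.$$

View each matrix entry in $\Pi$ as an arc from its column index to its row index, the vertices being the coordinates of the three spaces. Invariance under diagonal transformations means that every vertex has equal indegree and outdegree. So the arcs split into closed walks.

For each walk, multiply the corresponding factor matrices, insert at each vertex the appropriate product from (11), and take the trace. On $D_{\lambda,0}$, this trace equals the product of the entries along the walk. The product of all these traces is a polynomial with integer coefficients that is invariant under trace transformations. It is also invariant under scalings, because each term contributes its three factors equally often. It is thus an invariant with value $\lambda^\Delta$.

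It remains to make the clustering number equal to one. The $N^2$ standard terms with $l=*$ decompose a copy of $\Phi_{N,N,1}$, so any trace transformation $(P,Q,I)$ can be applied to these terms alone. Put $u=\mathbf1-e_*$, and use

$$P=I+t\,e_*u^\top,\qquad Q^{-1}=I+t\,ue_*^\top.$$

Call the result $D_{\lambda,t}$, and define $D_\lambda=D_{\lambda,1}$. The modified terms of $D_\lambda$ have entries in $\{0,\pm1\}$.

For $t\ne0$, consider the diagonal transformation that has $t^{-1}$ at $*$ in the first space, $t$ at $*$ in the second, and ones elsewhere. Up to scaling, it fixes every term of $D_{\lambda,0}$, and it takes $D_{\lambda,1}$ to $D_{\lambda,t}$. Letting $t\to0$ shows that $D_\lambda$ has the same invariants as $D_{\lambda,0}$. It also shows that the terms of $D_\lambda$ are independent, since independence is an open condition.

The $U$-factors of $D_\lambda$ include every matrix unit up to sign, as the triples $(i,j,0)$ show. They also include the all-ones matrix, which comes from $(*,*,*)$. Independent subspaces whose union contains all these matrices must place all the matrix units together. So the clustering number is one, which proves item 1. ∎

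**Remark 5.1.** For each permutation of the terms, the invariant just constructed determines $\lambda$. So each $D_\lambda$ is equivalent to only finitely many members of the family. The ranks of the factors, which are often used to prove inequivalence [10], do not depend on $\lambda$ either. ◁

### 5.3. Large invariance transformations

With $\zeta=2$, the transformation (12) takes $D'_1$ to $D'_4$, up to scaling.

Let $(P,Q,R)$ belong to any (scaling+trace)-equivalence from $D'_1$ to $D'_4$. By (11), the three matrices commute with $E_{ii}$ for $0\le i\le k$. Put $x_i=\log_2|P^{(i,i)}|$, and define $y_j$ and $z_l$ from $Q$ and $R$ in the same way. Comparing the values of $\Lambda_g$ gives

$$\chi_{\mathsf A_i}=\chi_{\mathsf B_i}=0\quad(i<k),\qquad\chi_{\mathsf C}=2.\tag{13}$$

By (10), $(x_k-x_0)+(y_k-y_0)=2^k$. A condition number is at least the ratio of the moduli of any two eigenvalues. Hence $\operatorname{cond}(P)\operatorname{cond}(Q)\ge2^{2^k}$, which is item 2.

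For item 3, let $P,Q,R$ be rational and let the permutation be arbitrary. Write $|\cdot|_2$ for the $2$-adic absolute value and for the associated maximum norm. Give the three spaces the norms $|P\xi|_2$, $|Q\xi|_2$ and $|R\xi|_2$. Since $D'_1$ has integer entries, every term of $D'_4$ satisfies

$$\|U\|\,\|V\|\,\|W\|\le1$$

in the induced operator norms. By (11), the projections $E_{ii}$, $0\le i\le k$, have norm at most one. Put $x_i=-\log_2|Pe_i|_2$, and define $y_j,z_l$ from $Q,R$ similarly. For indices in $\{0,\dots,k\}$, it follows that

$$\|U\|\ge|U^{(j,i)}|_2\,2^{x_i-y_j},$$

and likewise for $V$ and $W$. For each link $g$, we obtain

$$|\Lambda_g|_2\,2^{\chi_g}\le1,\qquad|\bar\Lambda_g|_2\,2^{-\chi_g}\le1.$$

Since $\Lambda_g\bar\Lambda_g=1$, both are equalities, and (13) holds again. So one of $x_0,x_k,y_0,y_k$ has absolute value at least $2^{k-2}$. Each of these numbers is the $2$-adic valuation of a nonzero entry of $P$ or $Q$. That entry needs more than $2^{k-2}$ bits. ∎

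## 6. Conclusions

For $2R(N)+N^2\log_2N\le F\le N^3$, polynomial invariants reach their full separating power in degree $2^{\Theta(F/N^2)}$. The characteristic polynomial tests of [2] and the trace tests of [13] therefore cannot be completed by adding invariants of polynomial degree, even under the clustering assumption. That assumption also cannot be removed from the algorithm of [2] while keeping an explicit rational output of polynomial size.

These are bounds on degrees and on output size. They do not bound the time needed for a yes-or-no answer, and we do not claim that the criteria $\mathcal C(d,q)$ become sufficient for large $d$. Our upper bounds for discretizability cover an unspecified parameter and, for rational inputs, the parameter $q=1$; other fixed parameters are not treated.

For decompositions of minimal length, degree $2^{N^{\omega-2+o(1)}}$ suffices by Theorem 3.1. Our examples need additional terms, so whether a superpolynomial degree is necessary at $F=R(N)$ remains open.
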